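# The Value of Taxes in Regulating a Monopolist without Subsidy: Sharp Bounds under Log-Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator who cannot subsidize a privately informed monopolist can still improve on a hard price cap by taxing high prices (Wei and Zou, 2025). We determine how large the improvement can be. If demand is log-concave and the cost density is nonincreasing and log-concave, no tax schedule delivers more than $e^{1/4}\approx1.284$ times the welfare of the best hard cap. The bound holds for every fixed cost and every weight on profit between zero and one, and no smaller constant works. Under the same conditions on costs, we find the sharp constant for each upper bound $\theta\le1$ on the pass-through rate. For concave demand it is $576/529\approx1.089$. For total surplus, with concave demand, a nonincreasing density and no fixed cost, it is $16\sqrt3-80/3\approx1.046$. Linear demand and uniform costs attain both constants for concave demand.

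**Keywords:** price cap, one-sided transfers, pass-through, simple mechanisms

**JEL Classification Codes:** D82, L43, L51

## 1 Introduction

A hard price cap asks little of a regulatory agency. The agency announces one number and handles no money. A tax on high prices requires fiscal authority and a whole schedule of rates. A legislature deciding whether to grant that authority needs to know how much it is worth.

Wei and Zou (2025) describe how the authority should be used. They study the model of Baron and Myerson (1982) with taxes allowed and subsidies forbidden. Suppose demand is strictly log-concave, the cost density is nonincreasing and log-concave, and the fixed cost is small. They find that optimal intervention is then a *progressive price cap*, which leaves prices untaxed up to a benchmark and taxes them increasingly beyond it. They explain why this policy improves on a hard cap, but do not bound the improvement.

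This paper answers two questions. How much can taxes add to the best hard cap? In which markets do they add the most?

Our first result is a bound that holds throughout their class of markets (Proposition 1). If demand is log-concave and the cost density is nonincreasing and log-concave, taxes raise welfare by at most $e^{1/4}-1$, about 28.4 percent. The fixed cost need not be small, and the weight on profit can be anywhere in $[0,1]$. The bound tightens with the pass-through rate of demand. If pass-through never exceeds $\theta<1$, the welfare ratio is at most
$$
\kappa(\theta)=\left(1-\frac{\theta(1-\theta)}{4(2-\theta)}\right)^{-1/(1-\theta)}. \tag{1}
$$
We write $\kappa(1)=e^{1/4}$ for the limit as $\theta\to1$.

Our second result shows that no point on this curve can be lowered (Proposition 2). For each $\theta<1$ we construct a market in which a tax with one marginal rate attains the bound. In these markets the regulator maximizes consumer surplus and there is no fixed cost. The tax beats every policy without transfers by the factor $\kappa(\theta)$.

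We then find the sharp bound for total surplus when demand is concave, the density is nonincreasing and there is no fixed cost (Proposition 3). It is about 4.6 percent. Wei and Zou illustrate their policy with linear demand and uniform costs, solved once for consumer surplus and once for total surplus. Each illustration turns out to maximize the proportional gain from taxes among all markets with concave demand, a nonincreasing density and no fixed cost.

The argument rests on the dispersion of consumer values. A tax schedule lets consumers with different values trade with different ranges of firm types, and the gain from this is limited by the variance of values. The regulator can instead relax a hard cap, which admits more types but lowers consumer surplus. Under log-concavity, a large variance forces consumer surplus to fall slowly in price. So whenever taxes have much to offer, relaxing the cap is cheap.

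**Related Literature.** Amador and Bagwell (2022) and Kolotilin and Zapechelnyuk (2025) give conditions under which a price cap is optimal without transfers. Wei and Zou (2025), the closest paper, add taxes. We take from them the model and the two optimal allocations for linear demand and uniform costs. Our proofs do not use their characterization.

Schmalensee (1989) compares price caps with cost-sharing regimes numerically. Rogerson (2003) shows that a two-contract menu captures three quarters of the gain from optimal procurement with uniform costs and quadratic disutility of effort. Chu and Sappington (2007) obtain a $2/e$ guarantee for a cost-sharing menu over a parametric family of distributions. Our question is in this tradition, with both demand and costs ranging over nonparametric classes. Guo and Shmaya (2025) and Bergemann, Heumann and Morris (2025) study regulators who have no prior. Our regulator knows the prior under both regimes.

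With no fixed cost and a total-surplus objective, laissez-faire is the seller-pricing mechanism of bilateral trade. Fei (2022) shows that it secures $1/(e-1)$ of first-best surplus under log-concave demand. In that case the ratio we study is at most $e-1\approx1.718$ for any cost distribution, which is the best earlier bound we know. Liu, Qin and Wang (2026) determine the sharp ratio of second-best to first-best surplus under the same demand condition. A comparison with the first best cannot yield our bounds, because with linear demand and uniform costs the first best is already $4/3$ times the surplus of the best cap.

We borrow three techniques. Optimizing unit by unit follows Goldman, Leland and Sibley (1984) and Wilson (1993). The links among power concavity, surplus and pass-through are developed by Caplin and Nalebuff (1991), Anderson and Renault (2003), and Weyl and Fabinger (2013). Our variance estimates build on comparisons of coefficients of variation in reliability theory (Barlow and Proschan, 1975).

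## 2 Environment

A monopolist has a known fixed cost $k\ge0$, paid only if it produces. Its marginal cost $c\in[0,1]$ is private and has distribution $F$. The density $f$ is continuous on $[0,1]$ and positive on $[0,1)$, and we set $f=0$ above $1$. The upper end of the support is a choice of units.

Inverse demand $P:[0,q_{\max}]\to[0,\bar v]$ is continuous, strictly decreasing and onto. It is continuously differentiable in the interior. Let $D=P^{-1}$, with $D=0$ above $\bar v$. Consumer value, revenue and consumer surplus are
$$
V(q)=\int_0^qP(z)\,dz,\qquad R(q)=qP(q),\qquad S(p)=\int_p^\infty D(u)\,du .
$$
We take $k<\max R$, since otherwise no type with positive cost can operate without subsidy.

**Timing.** The regulator commits to a nonnegative unit tax $\tau(\cdot)$. The firm learns $c$ and either exits or chooses a price $p$. Consumers pay $p+\tau(p)$ and receive the tax revenue as a rebate.

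**Regulator's Objective.** Welfare is expected consumer surplus, including the rebate, plus $\alpha$ times expected profit, where $\alpha\in[0,1]$.

### 2.1 Preliminary analysis

By the envelope theorem, a policy induces a nonincreasing output $q(c)$ and a profit $\Pi(c)=\Pi(1)+\int_c^1q$, with $\Pi(1)\ge0$. The ban on subsidies requires
$$
\Pi(c)\le R(q(c))-cq(c)-k\mathbf 1_{q(c)>0}\quad\text{for all }c. \tag{NS}
$$
Welfare equals
$$
\int_0^1\big[V(q(c))-cq(c)-k\mathbf 1_{q(c)>0}-(1-\alpha)\Pi(c)\big]\,dF(c).
$$
Let $W_{\rm tax}$ be its supremum over all such pairs $(q,\Pi)$. Let $W_{\rm nt}$ be the supremum with no transfers, meaning that (NS) holds with equality everywhere. Let $W_{\rm cap}$ be the supremum over hard caps, under which the firm may exit or charge any price up to some $x$, untaxed. Laissez-faire is the cap $x=\bar v$. Hence $0<W_{\rm cap}\le W_{\rm nt}\le W_{\rm tax}$.

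Our demand assumption has a parameter $\theta\in(0,1]$.

**Assumption 1 (pass-through at most $\theta$).** If $\theta<1$, then $D^{(1-\theta)/\theta}$ is concave on $[0,\bar v)$. If $\theta=1$, then $\log D$ is concave there.

Write $\mu=D/|D'|$. For twice differentiable demand, the assumption says that the monopoly pass-through rate $1/(1-\mu')$ lies in $(0,\theta]$ at every price. Concave demand is the case $\theta=1/2$. Every case implies log-concavity. Marginal revenue $p-\mu(p)$ is therefore strictly increasing in $p$, so $R$ is strictly concave.

For a price $x<\bar v$, define
$$
y_x=x-\frac{k}{D(x)},\qquad \omega_x(c)=\big[S(x)+\alpha(y_x-c)D(x)\big]\mathbf 1_{c<y_x}.
$$
Type $y_x$ breaks even at price $x$, and $\omega_x(c)$ is the welfare from type $c$ when $x$ is the only permitted price. The next lemma removes the cost distribution from the comparison with a cap.

**Lemma 1 (Comparison with a Cap).** *Let $f$ be nonincreasing and let $\omega\ge0$ be integrable on $[0,\infty)$. Suppose that, for some $\kappa>0$ and some $x$ with $y_x\ge0$,*
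$$
\omega(c)\le\kappa\,\omega_x(c)\quad\text{for all }c\in[0,y_x), \tag{C1}
$$
$$
\int_0^\infty\omega(c)\,dc\le\kappa\int_0^\infty\omega_x(c)\,dc. \tag{C2}
$$
*Then $\int\omega\,dF\le\kappa W_{\rm cap}$.*

Proofs are collected in the appendices.

### 2.2 Discussion

Policies are deterministic throughout. The value $W_{\rm tax}$ covers unit and lump-sum taxes of any shape, so an upper bound on it applies whether or not a progressive price cap is optimal. Every market covered by Proposition 2 of Wei and Zou satisfies the hypotheses of our Proposition 1 with $\theta=1$.

## 3 The Value of Taxation

### 3.1 Any welfare weight and any fixed cost

**Proposition 1.** *Suppose Assumption 1 holds and $f$ is nonincreasing and log-concave. Then, for every $\alpha\in[0,1]$ and every $k\in[0,\max R)$,*
$$
W_{\rm tax}\le\kappa(\theta)\,W_{\rm cap}.
$$
*When $\alpha=0$, log-concavity of $f$ is not needed.*

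**Proposition 2.** *Fix $\theta\in(0,1)$. Let $D(p)=(1-p)^{\theta/(1-\theta)}$ on $[0,1]$, let costs be uniform, and let $\alpha=k=0$. Then*
$$
W_{\rm tax}=\kappa(\theta)\,W_{\rm nt}=\kappa(\theta)\,W_{\rm cap},
$$
*and a tax of the form $\tau(p)=\frac{2-\theta}{\theta}[p-\hat p]^+$ is optimal. Consequently, the constant in Proposition 1 cannot be lowered for any $\theta\in(0,1]$.*

| Pass-through at most | $1/4$ | $1/2$ (concave) | $3/4$ | $1$ (log-concave) |
|---|---|---|---|---|
| $\kappa(\theta)$ | $(112/109)^{4/3}$ | $(24/23)^2$ | $(80/77)^4$ | $e^{1/4}$ |
| Sharp bound on the gain | 3.7% | 8.9% | 16.5% | 28.4% |

**Economic Interpretation.** Take $k=0$ and uniform costs. Describe a policy by the highest cost $t(v)$ at which a consumer with value $v$ is served. Suppose the most efficient firm sells at price $p$ and pays no tax. Its profit $pD(p)$ must equal its information rent, so $t(v)$ averages $p$ among consumers with $v\ge p$.

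A fixed price $p$ gives all these consumers the same threshold. Taxes can spread the thresholds around this mean in favor of high-value consumers. Identity (4) in Appendix B shows that doing so adds at most
$$
\frac{D(p)\operatorname{Var}(v\mid v\ge p)}{2(2-\alpha)} .
$$
Now replace the policy with a hard cap at the price $x>p$ where consumer surplus has fallen by the factor $\kappa(\theta)$. Each type that was active at $p$ still yields at least the fraction $1/\kappa(\theta)$ of its welfare at that price. The proof shows that the newly admitted types and the added profit recover that fraction of the gain from spreading thresholds. With a fixed cost, the same rule is applied to $S-k$.

**Relation to Alternative Regulatory Environments.** No such bound holds for subsidies. With $P(q)=1-q$ and uniform costs, let $k\uparrow1/4$. The set of types that can operate without subsidy shrinks to $\{0\}$, so $W_{\rm tax}\to0$. Baron–Myerson welfare stays bounded away from zero, because the market can generate consumer value $1/2$. Within the class of Proposition 1, subsidies can therefore multiply welfare by any factor, while taxes cannot multiply it by more than $e^{1/4}$.

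### 3.2 Total surplus under concave demand

The markets in Proposition 2 put no weight on profit. For a given positive weight, a smaller constant may hold. We determine it in the following case.

**Proposition 3.** *Suppose $D$ is concave on $[0,\bar v]$, $f$ is nonincreasing, $\alpha=1$ and $k=0$. Then*
$$
W_{\rm tax}\le\kappa_1W_{\rm cap},\qquad \kappa_1=16\sqrt3-\tfrac{80}{3}\approx1.0461 .
$$
*With $P(q)=1-q$ and uniform costs, $W_{\rm tax}=\kappa_1W_{\rm nt}=\kappa_1W_{\rm cap}$.*

In every market of this class, a single price ceiling secures more than 95.5 percent of the surplus attainable with taxes.

**Increasing Density.** Monotonicity of $f$ cannot be removed from Proposition 1. Let $P(q)=1-q$, $f(c)=2c$ and $\alpha=k=0$. This density is log-concave. Appendix C shows that $W_{\rm tax}/W_{\rm cap}\ge10/9>\kappa(1/2)$.

## 4 Conclusion

Under the shape conditions that Wei and Zou use to obtain a progressive price cap, a hard cap already secures at least $e^{-1/4}\approx0.779$ of optimal welfare. The sharp guarantee is a closed-form function of the bound on pass-through, so information about demand curvature alone limits the value of fiscal authority in these markets.

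We have not determined the sharp constant separately for each pair $(\alpha,k)$. Hump-shaped cost densities and pass-through above one also remain open.

## A Proof of Lemma 1

Under the cap $x$, a type $c<y_x$ can earn $(y_x-c)D(x)>0$ by charging $x$. It therefore operates, earns at least this amount, and leaves consumers at least $S(x)$. Other types generate nonnegative welfare. Thus $W_{\rm cap}\ge\int\omega_x\,dF$.

Let $h=\kappa\omega_x-\omega$. By (C1), $h\ge0$ below $y_x$. From $y_x$ on, $h=-\omega\le0$. Since $f$ is nonincreasing, $(f-f(y_x))h\ge0$ everywhere. By (C2), $\int hf\ge f(y_x)\int h\ge0$. ∎

## B Proof of the Bounds in Propositions 1 and 3

We first relax the regulator's problem, keeping (NS) only for the most efficient type. We then bound the variance of consumer values and apply Lemma 1. Throughout this appendix, Assumption 1 holds and $f$ is nonincreasing. Write
$$
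\rho=1-\theta,\qquad s=\frac{\theta}{2-\theta},\qquad e_\rho(u)=\big([1-\rho u]^+\big)^{1/\rho},\qquad e_0(u)=e^{-u}.
$$
In this notation, (1) reads $\kappa(\theta)=1/e_\rho(s/4)$.

**Lemma B.1.** *On $(0,\bar v)$ we have $S\le\theta D\mu$. For every $a\ge0$, the function $(S-a)^\rho$, read as $\log(S-a)$ if $\rho=0$, is concave where $S>a$.*

*Proof.* Let $n=\theta/\rho$. The tangent to $D^{1/n}$ at $p$ gives $D(p+u)\le D(p)\big([1-u/(n\mu(p))]^+\big)^n$ for $u\ge0$. If $\theta=1$, the bound is $D(p)e^{-u/\mu(p)}$. Integrating over $u$ proves the first claim. The second derivative of the function in the second claim has the sign of $(S-a)|D'|-\theta D^2$, which is nonpositive by the first claim. ∎

**A Relaxed Problem.** Let $q_m$ maximize $R$. For $Q\in[q_m,q_{\max}]$, let $H(Q)\in(0,\bar v]$ be the unique solution of
$$
\int_0^Q[P(z)-H]^+dz=k .
$$
It exists because $V(Q)>k$, and it is continuous and nondecreasing in $Q$. Put $v_Q(z)=\min\{P(z),H(Q)\}$. This charges the fixed cost to the most valuable units, so
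$$
V(q)-k\mathbf 1_{q>0}\le\int_0^qv_Q(z)\,dz\quad\text{for }q\le Q,\text{ with equality at }q=Q. \tag{2}
$$
Define
$$
w(v,t)=\int_0^t\big[(v-c)f(c)-(1-\alpha)F(c)\big]dc=\int_0^t\big[v-t+\alpha(t-c)\big]dF(c).
$$
The relaxed problem chooses $Q\in[q_m,q_{\max}]$ and a nonincreasing $t:[0,q_{\max}]\to[0,1]$ to solve
$$
J=\max\int_0^Qw(v_Q(z),t(z))\,dz\quad\text{subject to}\quad\int_0^Qt(z)\,dz\le R(Q)-k. \tag{3}
$$
The maximum exists by Helly's selection theorem and dominated convergence.

**Lemma B.2.** *We have $W_{\rm tax}\le J$. Let $(Q,t)$ be a maximizer, and put $p=P(Q)$ and $H=H(Q)$. Then $Q<q_{\max}$, and:*

*(i) The constraint in (3) binds and $R(Q)>k$. Almost everywhere on $[0,Q]$, $t=T(v_Q)$ for a nondecreasing function $T$ with $0\le T(v)\le v$.*

*(ii) If $H\le p$, then $J\le W_{\rm cap}$.*

*(iii) If $H>p$, $Q>q_m$ and $f$ is log-concave, then $T$ is concave on $[p,H]$.*

*Proof.* Given a feasible $(q,\Pi)$, put $Q=\max\{q(0),q_m\}$ and let $t(z)$ be the length of $\{c:q(c)>z\}$. By (NS) at $c=0$,
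$$
\int_0^Qt=\int_0^1q\le\Pi(0)\le R(Q)-k .
$$
Also $\int\Pi\,dF\ge\int_0^1qF\,dc$. By (2) and Fubini's theorem, welfare is at most $\int_0^Qw(v_Q,t)$. Hence $J\ge W_{\rm tax}>0$. At a maximizer, it follows that $R(Q)-k\ge\int_0^Q t>0$, and so $Q<q_{\max}$.

(i) For $\Lambda\ge0$, the function
$$
\phi_\Lambda(c)=c+\frac{(1-\alpha)F(c)+\Lambda}{f(c)}
$$
is strictly increasing on $[0,1)$. The derivative of $w(v,t)-\Lambda t$ in $t$ is $f(t)[v-\phi_\Lambda(t)]$. Its unique maximizer on $[0,1]$ is therefore
$$
T_\Lambda(v)=\sup\{c\in[0,1):\phi_\Lambda(c)\le v\},\qquad \sup\emptyset=0 .
$$
This maximizer is continuous in $(v,\Lambda)$, nondecreasing in $v$, and at most $v$. It vanishes on $[0,\bar v]$ for large $\Lambda$.

Take $\Lambda=0$ if $T_0(v_Q)$ satisfies the constraint. Otherwise choose $\Lambda$ so that $T_\Lambda(v_Q)$ satisfies it with equality. The optimal $t$ then has a Lagrangian value at least that of $T_\Lambda(v_Q)$, so the two agree almost everywhere. Put $T=T_\Lambda$.

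If the constraint were slack, then $\Lambda=0$, and $(Q',T_0(v_{Q'}))$ would be feasible for $Q'$ slightly above $Q$. It would be strictly better, because $v_{Q'}\ge v_Q$ and $\max_tw(v,t)$ is nondecreasing in $v$ and positive for $v>0$. So the constraint binds at every maximizer.

(ii) Here $v_Q\equiv H$ on $[0,Q]$. By (i), $t$ is constant and equal to $y_p$. By (2), $Q(H-y_p)=V(Q)-R(Q)=S(p)$. Thus $J=\int\omega_p\,dF$, which is at most $W_{\rm cap}$ as in Appendix A.

(iii) Since $H>p$, the function $H(\cdot)$ is constant near $Q$. Suppose $\phi_\Lambda(0)>p$. Then $t$ vanishes on $(Q',Q)$ for some $Q'\in(q_m,Q)$ close to $Q$. As $R(Q')>R(Q)$, the pair $(Q',t)$ is a maximizer with a slack constraint, contrary to (i). So $\phi_\Lambda(0)\le p$.

The function $1/f$ is convex and nondecreasing. Hence $(F/f)'=1+F\cdot(1/f)'$ is nondecreasing, and $\phi_\Lambda$ is convex. It follows that $T_\Lambda$ is concave on $[\phi_\Lambda(0),\infty)$. ∎

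**Normalization.** Fix a maximizer. By part (ii), we may assume $H>p$, so that $S(H)=k<S(p)$. Rescale output and money so that
$$
D(p)=S(p)=1 .
$$
This preserves welfare ratios and all shape assumptions. It changes the length of the cost support, which plays no further role. In these units $k\in[0,1)$. Put
$$
m=1-k,\qquad y=y_p=p-k>0 .
$$

Draw $z$ uniformly from $[0,Q]=[0,1]$, and regard $v=v_Q(z)\in[p,H]$ and $t=T(v)$ as random variables. Lemma B.2(i) gives $\mathbb Et=y$. Equality in (2) gives $\mathbb Ev=p+m=1+y$. Define
$$
\omega(c)=\mathbb E\big[(v-t+\alpha(t-c))\mathbf 1_{t>c}\big].
$$
Then $\omega\ge0$ because $t\le v$, and $J=\int\omega\,dF$. Moreover,
$$
\int_0^\infty\omega=\mathbb E\Big[(v-t)t+\frac\alpha2t^2\Big]=y+\frac\alpha2y^2+\operatorname{Cov}(v,t)-\Big(1-\frac\alpha2\Big)\operatorname{Var}t. \tag{4}
$$
Let $\gamma=\sqrt{\operatorname{Var}t/\operatorname{Var}v}$. By the Cauchy–Schwarz inequality,
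$$
\int_0^\infty\omega\le y+\frac\alpha2y^2+\Big[\gamma-\Big(1-\frac\alpha2\Big)\gamma^2\Big]\operatorname{Var}v. \tag{5}
$$

**Lemma B.3.** *If $f$ is log-concave, then $y\ge m$ or $\gamma\le y/m$.*

*Proof.* If $Q=q_m$, then $p=\mu(p)$. Lemma B.1 gives $1=S(p)\le pD(p)=p$, so $y\ge m$.

Otherwise $t$ is a nonnegative concave function of $X=v-p$, by Lemma B.2(iii). Hence $t/X$ is nonincreasing in $X$. The function $t/y-X/m$ thus has mean zero, is nonnegative below some point $X_0$, and is nonpositive above it. The function $t/y+X/m$ is nondecreasing in $X$. Subtracting its value at $X_0$ shows that the product of the two functions has nonpositive mean. So $\mathbb Et^2/y^2\le\mathbb EX^2/m^2$, which is $\gamma\le y/m$. ∎

The next lemma is the main estimate. It shows that if consumer surplus falls quickly above $p$, then values have a small variance.

**Lemma B.4.** *For $\ell\in(0,1/2]$, define $d>0$ and $r$ by*
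$$
S(p+d)-k=m\,e_\rho(\ell),\qquad r=m\ell/d .
$$
*Then*
$$
r\ge1,\qquad \operatorname{Var}v\le\frac{sm^2}{r},\qquad D(p+d)\ge\max\big\{r\,e_\rho(\ell)^\theta,\ S(p+d)^\theta\big\}.
$$

*Proof.* For $u\ge0$, let
$$
g(u)=\frac{\mathbb E[v-p-mu]^+}{m}=\frac{[S(p+mu)-k]^+}{m}.
$$
Where $g>0$, write $g=e_\rho(L)$. By Lemma B.1, $L$ is convex. Also $L(0)=0$ and $L'(u)=D(p+mu)\,g(u)^{-\theta}$, so $L'(0)=1$.

At $u_0=d/m$ we have $L(u_0)=\ell=ru_0$. Convexity gives
$$
r\ge1,\qquad L'(u_0)\ge r,\qquad L(u)\ge u\ \text{ for }u\le u_0,\qquad L(u)\ge ru\ \text{ for }u\ge u_0 .
$$
The second inequality says $D(p+d)\ge r\,e_\rho(\ell)^\theta$. Lemma B.1 with $a=0$ shows that $DS^{-\theta}$ is nondecreasing, so $D(p+d)\ge S(p+d)^\theta$.

Since $\int_u^\infty e_\rho=e_\rho(u)^{1+\rho}/(1+\rho)$ and $u_0\le\ell$,
$$
(1+\rho)\int_0^\infty g\le1-e_\rho(u_0)^{1+\rho}+\frac{e_\rho(\ell)^{1+\rho}}{r}\le1-e_\rho(\ell)^{1+\rho}\Big(1-\frac1r\Big).
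$$
Bernoulli's inequality gives $e_\rho(\ell)^{1+\rho}\ge1-(1+\rho)\ell\ge\theta/2$. Using $1+\rho=2-\theta$,
$$
\frac{\operatorname{Var}v}{m^2}=2\int_0^\infty g-1\le\frac{2-\theta(1-1/r)}{2-\theta}-1=\frac sr .\qquad∎
$$

**Proof of Proposition 1.** Put $\ell=s/4$ and $\kappa=\kappa(\theta)=1/e_\rho(\ell)$. We have $\ell\le\log\kappa\le\ell/(1-\rho\ell)\le1/4$, where the last step uses $s\le1-\rho$. Hence
$$
\ell+\ell^2/2\le\kappa-1\le0.3. \tag{6}
$$
Take $d$ and $r$ from Lemma B.4, and consider the cap $x=p+d$. Write
$$
\sigma=S(x)=k+m/\kappa,\qquad \delta=D(x),\qquad K=\kappa\sigma=1+k(\kappa-1),
$$
$$
U=md=m^2\ell/r,\qquad j=1-\theta m .
$$
The inequality of arithmetic and geometric means gives $\sigma\ge\kappa^{-m}$, so $\kappa\sigma^\theta\ge\kappa^{j}\ge1+j\ell$. Lemma B.4 therefore yields
$$
\operatorname{Var}v\le4U,\qquad U\le m^2\ell,\qquad \kappa\delta\ge\max\{K,\ r,\ 1+j\ell\}. \tag{7}
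$$
Since $\delta\ge\sigma$ and $1-\sigma=\int_p^xD\le d$, the break-even type rises by
$$
\Delta:=y_x-y=d-k\Big(\frac1\delta-1\Big)\ge d-\frac{kd}{\sigma}=\frac UK. \tag{8}
$$

We now verify (C1) and (C2). With $v$, $t$ and $x$ held fixed, both are affine in $\alpha$. It suffices to check them at $\alpha=0$ and $\alpha=1$.

*Step 1: both conditions at $\alpha=0$.* For $c<y_x$,
$$
\omega(c)\le\mathbb E(v-t)=1\le K=\kappa\omega_x(c).
$$
By (5), (7), (8) and $\gamma-\gamma^2\le1/4$,
$$
\int\omega\le y+U\le K(y+\Delta)=\kappa\int\omega_x .
$$
This step does not use log-concavity of $f$. With Lemma 1, it proves the last sentence of the proposition.

*Step 2: (C1) at $\alpha=1$.* Since $v\ge y$, for $c<y_x$ we have
$$
\omega(c)\le\mathbb E[v-c]^+\le1+[y-c]^+\le\kappa\sigma+\kappa\delta(y_x-c).
$$

*Step 3: (C2) at $\alpha=1$.* Let $\eta=\min\{y/m,1\}$. Lemma B.3 implies $\gamma-\gamma^2/2\le\eta-\eta^2/2$. By (5) and (7),
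$$
\int\omega-y-\frac{y^2}2\le U(4\eta-2\eta^2). \tag{9}
$$
For the cap,
$$
\kappa\int\omega_x-y-\frac{y^2}2=K\Delta+(K-1+\kappa\delta\Delta)y+(\kappa\delta-1)\frac{y^2}2+\kappa\delta\frac{\Delta^2}2. \tag{10}
$$
Put $\xi=k\ell$. Using (6)–(8) and $y\ge m\eta$, we bound the four terms in turn:
$$
\begin{aligned}
K\Delta&\ge U,\\
(K-1+\kappa\delta\Delta)y&\ge\big[k\ell(1+\ell/2)+U\big]m\eta\ge U(1+\xi/2)\eta,\\
(\kappa\delta-1)y^2/2&\ge j\ell m^2\eta^2/2\ge Uj\eta^2/2,\\
\kappa\delta\Delta^2/2&\ge\frac{rU^2}{2K^2}=\frac{Um^2\ell}{2K^2}\ge U\Big[\frac{(1-j)^2}8-0.3\,\xi\Big].
\end{aligned}
$$
The second line uses $m\ell\ge U$ and $k+m=1$. The fourth uses $K^{-2}\ge1-2(K-1)\ge1-0.6k$ and $s\ge\theta^2$.

The right side of (10) minus that of (9) is therefore at least $U$ times
$$
\Big(2+\frac j2\Big)\eta^2-\Big(3-\frac\xi2\Big)\eta+1+\frac{(1-j)^2}8-0.3\,\xi .
$$
The discriminant of this quadratic in $\eta$ is
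$$
-\frac{j+2j^2+j^3-\xi^2}{4}-0.6\,\xi(1-j).
$$
It is nonpositive because $0\le\xi\le k\le j\le1$. So the quadratic is nonnegative, and (C2) holds.

Lemmas 1 and B.2 now give $W_{\rm tax}\le J\le\kappa W_{\rm cap}$. ∎

**Proof of the Bound in Proposition 3.** Now $\theta=1/2$, $s=1/3$, $m=1$ and $y=p$. For $\ell\in(0,1/2]$, take $d$ and $r$ from Lemma B.4 and put $x=p+d$. Define a linear demand curve and its consumer surplus by
$$
D_L(u)=B(A-u),\qquad S_L(u)=\frac B2(A-u)^2,\qquad A=p+\frac2r,\qquad B=\frac{r^2}2 .
$$
Then $S_L(p)=S(p)$ and $S_L(x)=S(x)$. Lemma B.4 gives
$$
D_L(p)\ge1,\qquad D_L(x)\le D(x),\qquad \operatorname{Var}v\le\frac{B(A-p)^3}{12}. \tag{11}
$$

The ratio
$$
\frac{A^2-x^2}{A^2-p^2}=\Big(1-\frac\ell2\Big)\Big(1+\frac d{A+p}\Big)
$$
is continuous in $\ell$ and lies between $1-\ell/2$ and $1-\ell^2/4$. It tends to $1$ as $\ell\to0$. At $\ell=1/2$ it is at most $15/16<1/\kappa_1$. We can therefore choose $\ell$ so that
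$$
\kappa_1(A^2-x^2)=A^2-p^2. \tag{12}
$$

On $[0,x)$, the function $\omega_x$ is at least the affine function $\omega_L(c)=S_L(x)+(x-c)D_L(x)$. The function $\omega$ is at most the convex function $\mathbb E[v-c]^+$. At the two endpoints, (11) and (12) give
$$
\mathbb Ev=1+p\le\frac B2(A^2-p^2)=\kappa_1\omega_L(0),\qquad \mathbb E[v-x]^+=S(x)=\omega_L(x).
$$
Condition (C1) follows by convexity.

For (C2), inequalities (5) and (11) give
$$
\int\omega\le p+\frac{p^2}2+\frac{\operatorname{Var}v}2\le\frac B2(A-p)\Big[Ap+\frac{(A-p)^2}{12}\Big],
$$
while $\int_0^x\omega_L=\frac B2Ax(A-x)$. Put $a=p/A$, $b=x/A$ and $u=1-a$. By (12), $\kappa_1b(1-b)=u(1+a)b/(1+b)$. It thus suffices to prove
$$
a+\frac{u^2}{12}\le\frac{(1+a)b}{1+b},\qquad\text{or equivalently}\qquad b\ge b_0:=\frac{12a+u^2}{12-u^2}.
$$
Direct calculation gives
$$
1-b_0^2=\frac{1-a^2}{G(u)},\qquad G(u)=\frac{(12-u^2)^2}{24(6-u)} .
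$$
On $[0,1]$, $G'$ has the sign of $u^2-8u+4$. So $G$ is maximized at $u=4-2\sqrt3$, where it equals $\kappa_1$. Hence $1-b_0^2\ge(1-a^2)/\kappa_1=1-b^2$, and $b\ge b_0$. Lemmas 1 and B.2 complete the proof. ∎

## C Proof of Proposition 2 and the Remaining Examples

**Proof of Proposition 2.** Keep the notation $\rho=1-\theta$ and $\ell=s/4$, in the original units. The market satisfies Assumption 1, and
$$
S(p)=\rho(1-p)D(p)=\rho(1-p)^{1/\rho}.
$$

*Policies without transfers.* Consumer surplus at type $c$ is $\rho[(1-c)q(c)-\Pi(c)]$. Since $\Pi'=-q$, integration by parts shows that expected consumer surplus is
$$
\rho\Big[\Pi(0)-2\int_0^1\Pi\Big]. \tag{13}
$$
Let $p_0=P(q(0))$. Then $\Pi(0)=p_0q(0)$ and $\Pi(c)\ge[p_0-c]^+q(0)$. So (13) is at most $p_0S(p_0)$. This expression is maximized at $x^*=\rho/(1+\rho)$, and the cap $x^*$ yields at least $x^*S(x^*)$. Therefore $W_{\rm nt}=W_{\rm cap}=x^*S(x^*)$.

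*The tax.* Set
$$
u=\frac1{(1+\rho)(1-\rho\ell)},\qquad \hat p=1-u,\qquad \hat c=\hat p-\frac{\rho u}2 .
$$
We have $\hat c>0$, because $1/u=1+\rho-\rho\theta/4>1+\rho/2$. Let the consumer price be $\pi(c)=\min\{1,\hat p+2[c-\hat c]^+\}$, which reaches $1$ at $\hat c+u/2<1$. Put $q=D(\pi)$ and $\Pi(c)=\int_c^1q$.

An active type $c\ge\hat c$ earns $S(\pi(c))/2$. Its price net of tax is
$$
c+\frac{\rho(1-\pi(c))}2=\hat p+\theta(c-\hat c),
$$
so it pays the unit tax $(2-\theta)(c-\hat c)\ge0$. Lower types charge $\hat p$ and pay nothing. Thus (NS) holds. No type wants to price below $\hat p$, since $\hat p<x^*<\rho$ and $\rho$ is the monopoly price at zero cost. The schedule in the proposition therefore implements this allocation.

Its welfare is
$$
\hat cS(\hat p)+\frac12\int_{\hat p}^1\Big[S(\pi)+\frac{1+\rho}2(\pi-\hat p)D(\pi)\Big]d\pi .
$$
Both $\int_{\hat p}^1S$ and $\int_{\hat p}^1(\pi-\hat p)D(\pi)\,d\pi$ equal $\rho uS(\hat p)/(1+\rho)$. Welfare thus simplifies to $(\hat p+\rho\ell u)S(\hat p)$. Finally, $\hat p+\rho\ell u=x^*$ and $S(\hat p)=\kappa(\theta)S(x^*)$. The tax achieves $\kappa(\theta)W_{\rm cap}$, and it is optimal by Proposition 1.

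All these demand curves are strictly log-concave. Letting $\theta\uparrow1$ shows that $e^{1/4}$ cannot be lowered either. ∎

**Smoothness at the Choke Price.** Wei and Zou require $P$ to be twice continuously differentiable at $q=0$ as well. The constant $e^{1/4}$ remains sharp under this requirement. For $\theta\ge1/2$, replace $D$ by $D_\varepsilon=[D-\varepsilon]^+$, which has a smooth inverse, is strictly log-concave and satisfies Assumption 1. For $0\le q'\le q$ with $q>\varepsilon$, we have $[q'-\varepsilon]^+\le q'(1-\varepsilon/q)$. This gives $S_\varepsilon(p)\le\rho(1-p)D_\varepsilon(p)$, so the argument above still bounds $W_{\rm nt}$ by $x^*S(x^*)$. The same inequality shows that the allocation $[q(c)-\varepsilon]^+$ satisfies (NS). Its welfare converges to that of the tax as $\varepsilon\to0$.

**Equality in Proposition 3.** Let $P(q)=1-q$ with uniform costs. By (13) with $\rho=1/2$, total surplus without transfers equals $\Pi(0)/2\le1/8$. Laissez-faire attains this value.

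Following Wei and Zou, take $u=4-2\sqrt3$, $\hat p=1-u$ and $\hat c=\hat p-u/2>0$, with consumer price $\min\{1,\hat p+[c-\hat c]^+\}$. An active type receives $\hat p+[c-\hat c]^+/2$ per unit, so (NS) holds. A consumer with value $v\ge\hat p$ is served when $c\le v-u/2$. Total surplus is
$$
\int_{\hat p}^1\frac{v^2-u^2/4}{2}\,dv=\frac{u(1-u)}2+\frac{u^3}{24}=\frac{\kappa_1}8 .\qquad∎
$$

**Increasing Density.** Let $P(q)=1-q$, $F(c)=c^2$ and $\alpha=k=0$. A cap $x\le1/2$ yields $x^2(1-x)^2/2$. For $x>1/2$, the derivative of welfare in the cap is
$$
S(x)f(x)-D(x)\big[F(x)-F(2x-1)\big]=(1-x)^2(1-2x)\le0 .
$$
So $W_{\rm cap}=1/32$.

Now take the consumer price $\min\{1,\max\{1/2,\,3c/2\}\}$. An active type receives $\max\{1/2,\,1/3+c/2\}$ per unit, so (NS) holds. A consumer with value $v\ge1/2$ is served when $c\le2v/3$. Welfare is
$$
\int_{1/2}^1\frac v3\Big(\frac{2v}3\Big)^2dv=\frac5{144}=\frac{10}9\,W_{\rm cap}.
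$$
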